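# APPROXIMATE MAX-FLOW MIN-CUT THEOREMS FOR STOCHASTIC NETWORKS AND ADF-GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of the max-flow min-cut theorem in the stochastic network flow problem, viewed as a flow problem on an acyclic directed hypergraph with integer capacities. A cut is a set of edges that meets every compath, that is, every policy for routing one unit from the source. For a scenario tree with $K$ scenarios, we show that the minimum cut is at most $2K-1$ times the maximum integral flow and at most $(K+1)/2$ times the maximum fractional flow, regardless of the size of the network and the number of periods. The second factor is best possible for every scenario tree, and the first cannot be lowered below $K$ when $K$ is a prime power. The factor $2K-1$ also bounds the integrality gap for arbitrary edge profits when the flow value is free. Finally, we treat all acyclic F-graphs with disjoint reachability (ADF-graphs). If each compath has at most $L$ delivery edges, then the best factor for fractional flows is $L$, and the factor for integral flows is less than $L\binom{2L}{L}$.

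**Key words.** network flow, max-flow min-cut, stochastic integer programming, F-graphs, compaths, integrality gap

**AMS subject classifications.** 90C35, 90C15, 90C27, 05C65

## 1. Background, contributions, and layout.

In a directed graph with integer capacities, the maximum integral flow, the maximum fractional flow, and the minimum cut are equal [7]. Whenever more resource cannot be sent, there is therefore a bottleneck that explains why.

When routing decisions are made over time and under uncertainty, the graph becomes a directed hypergraph. Estes and Ball [6] formulated such problems on *ADF-graphs*, in which the role of a path is played by the *compaths* of Glockner and Nemhauser [10]. They showed that the integer problem is NP-hard even if every node has an uncapacitated outgoing edge. They also showed that, in this case, each inequality of the natural formulation is facet-defining or redundant. The latter result concerns individual constraints. It does not bound the distance between the relaxation and the integer hull, and it does not say whether a small maximum flow is explained by a small bottleneck.

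Integrality is known for uncapacitated problems [14] and for stochastic programs that satisfy conditions for total unimodularity [12, 17]. A simplex method for capacitated hypergraph flows appears in [4]. The results closest to ours concern matchings. A two-stage network with $K$ scenarios can encode any $(K+1)$-partite hypergraph. Lovász [13] proved that the cover number of a $k$-partite hypergraph is at most $k/2$ times its fractional matching number, and this is tight [2]. Conversely, integral two-stage flows are essentially the common independent sets of $K+1$ matroids. For $k$ matroids, the covering number is at most $k$ times the matching number (see [1]), and the weighted integrality gap is at most $k-1+1/k$ [5].

These results do not cover a third stage. The portion of a network between two revelations of information must link a chosen set of inputs to a chosen set of outputs. This requirement is not preserved when one of the two sets shrinks, so it is not an independence constraint. Chains of such linking constraints have an exact min-max theorem [11], but a scenario tree arranges them in a tree. Packing and covering of a different acyclic pattern, tripods in ordinary digraphs, is studied in [3]. We are not aware of earlier work that compares flows with cuts for compaths.

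### 1.1. Contributions.

Let $\nu$, $\nu^*$, and $\tau$ denote the maximum integral flow, the maximum fractional flow, and the minimum cut. For integer capacities we prove the following bounds.

| Network | Fractional flows | Integral flows |
|---|---|---|
| Scenario tree with $K$ scenarios | $\tau\le \frac{K+1}{2}\nu^*$ | $\tau\le(2K-1)\nu$ |
| ADF-graph, at most $L$ delivery edges per compath | $\tau\le L\nu^*$ | $\tau\le L\left(\binom{2L}{L}-1\right)\nu$ |

Each bound reduces to the max-flow min-cut theorem when the parameter is one. Both fractional bounds are best possible. The first row extends the two-stage results above to every scenario tree, with no loss in Lovász's constant and a loss of a factor of about two in the integral bounds. We claim no improvement for two stages.

The integral bound in the first row comes with a polynomial algorithm and a version for arbitrary edge profits. As a consequence, for semi-uncapacitated networks with $K$ scenarios, the full-dimensional relaxation of [6] lies within its integer hull dilated by $2K-1$. The second row requires no scenario structure, and it allows the total number of delivery edges to be arbitrarily large.

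### 1.2. Layout.

Section 2 motivates our notion of a cut. Section 3 gives definitions and the examples used for lower bounds. Section 4 treats integral flows on scenario trees, section 5 treats fractional flows, and section 6 treats integral flows in general ADF-graphs. Section 7 concludes.

## 2. Motivation: Guaranteed throughput.

Suppose that a shipper must commit to a quantity of resource at the start of the horizon. The whole quantity must then be delivered in every scenario, using only the information available when each decision is made. The largest such commitment is a maximum flow in the stochastic network.

Cuts in the individual scenarios say little about this quantity. Suppose that the resource must be sent to one of two depots before the weather is known. The first depot has capacity $M$ in good weather and $0$ in bad weather, and the second has the opposite capacities. Each scenario by itself admits a flow of $M$, yet no positive commitment is possible. The bottleneck consists of the first depot in bad weather together with the second depot in good weather. A useful cut must therefore be allowed to combine edges from different scenarios.

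## 3. Definition of flows, cuts, and scenario networks.

An *F-graph* has a finite node set $V$ and a finite set $E$ of edges $e=(v,W)$, with *origin* $v\in V$ and set of *destinations* $W\subseteq V$. Parallel edges are allowed. If $W=\emptyset$, then $e$ is a *delivery edge*. Paths move from the origin of an edge to any of its destinations. An *ADF-graph* is an acyclic F-graph in which no node is reachable from two distinct destinations of one edge [6, Lemma 4.1].

We fix a source $s$ and nonnegative integer capacities $a_e$. We assume that every node is reachable from $s$ and has an outgoing edge, since other nodes carry no flow. A *flow* is a vector $f$ with $0\le f\le a$ such that

$$\sum_{e\in E^+(v)}f_e=\sum_{e\in E^-(v)}f_e\qquad\forall v\ne s,$$

where $E^+(v)$ and $E^-(v)$ are the sets of edges having $v$ as origin and as a destination, respectively. Its *value* is $\operatorname{val}(f)=\sum_{e\in E^+(s)}f_e$. We write $\mathscr P$ for the polytope of flows and $f(C)=\sum_{e\in C}f_e$.

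A *compath from $v$* consists of an edge $(v,W)$ together with a compath from each $w\in W$. These are the maximal compaths of [6]. In an ADF-graph the branches of a compath share no node, so a compath is a tree.

Every flow is a nonnegative combination of at most $|E|$ incidence vectors of compaths from $s$, with integer multipliers if the flow is integral. Indeed, conservation and acyclicity show that the support of a nonzero flow contains a compath from $s$, and we may repeatedly subtract the largest possible multiple of one.

A *cut* is a set of edges that meets every compath from $s$. Let $\tau$ be the minimum capacity of a cut, and let $\nu^*$ and $\nu$ be the maximum values of a flow and of an integral flow. The decomposition above gives $\nu\le\nu^*\le\tau$. If $s\notin S\subseteq V$, then

$$\delta(S)=\{(v,W)\in E: v\notin S,\ W\subseteq S\}$$

is a cut. Otherwise some compath from $s$ would contain an endless path of nodes outside $S$.

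### 3.1. Scenario networks.

Let $\Omega$ be a set of $K$ scenarios. We represent a scenario tree by a family $\mathscr N$ of nonempty subsets of $\Omega$ that contains $\Omega$ and all singletons, and in which any two members are nested or disjoint. A set that persists for several periods is counted once. Thus

$$N:=|\mathscr N|\le 2K-1.$$

An *$\mathscr N$-network* is an acyclic F-graph with labels $n(v)\in\mathscr N$ such that, for each edge $(v,W)$, the sets $n(w)$ with $w\in W$ are pairwise disjoint subsets of $n(v)$. Labels can only shrink along paths, so this is an ADF-graph. The graph of every stochastic network flow problem in [6, section 4.1] is of this form: the node $(t,n,v)$ receives the label $n$, and an edge arrives at most once in each scenario.

### 3.2. Example: Hypergraph matching.

Consider a $(K+1)$-partite hypergraph without isolated vertices, with parts $V_0$ and $V_\omega$ for $\omega\in\Omega$. Give the label $\Omega$ to $s$ and to the vertices of $V_0$, and give the label $\{\omega\}$ to those of $V_\omega$. Create the following edges, all of capacity one:

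- an edge $(s,\{u\})$ for each $u\in V_0$;
- a delivery edge at each vertex outside $V_0$;
- an edge $(u_0,\{u_1,\dots,u_K\})$ for each hyperedge $\{u_0,\dots,u_K\}$ with $u_0\in V_0$.

The result is an $\mathscr N$-network for every $\mathscr N$, and its compaths from $s$ correspond to the hyperedges. An edge of the third kind in a cut can be replaced by $(s,\{u_0\})$. Hence $\nu$, $\nu^*$, and $\tau$ are the matching, fractional matching, and cover numbers of the hypergraph.

**Proposition 3.1.** *Let $\mathscr N$ be any scenario tree with $K$ scenarios. There are $\mathscr N$-networks with $\tau/\nu^*$ arbitrarily close to $(K+1)/2$. If $K$ is a prime power, then there is an $\mathscr N$-network with $\nu=1$ and $\nu^*=\tau=K$.*

*Proof.* The first claim is trivial for $K=1$. For $k\ge3$, Aharoni, Holzman, and Krivelevich [2] construct $k$-partite hypergraphs in which the ratio of cover number to fractional matching number tends to $k/2$. We take $k=K+1$.

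For the second claim we use the truncated projective plane (see [8]). From a plane of order $K$, delete one point and the lines through it. The remaining $K^2$ lines intersect pairwise and form a $(K+1)$-partite hypergraph with parts of size $K$. Giving each line weight $1/K$ yields a fractional matching of value $K$. ∎

## 4. Augmenting compaths and integral flows.

Throughout this section the graph is an $\mathscr N$-network. We adapt the augmenting path and primal-dual methods of Ford and Fulkerson [7], with the restriction that flow may be withdrawn only from edges on which no information is revealed.

Call an edge $(v,W)$ *plain* if $W=\{w\}$ and $n(w)=n(v)$. The destinations of any other edge have labels strictly contained in $n(v)$. The *residual edges* of an integral flow $f$ are the edges $e$ with $f_e<a_e$, together with the reversals $(w,\{v\})$ of the plain edges $e=(v,\{w\})$ with $f_e>0$.

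For a set $R$ of residual edges, let $S(R)$ be the smallest node set that contains $v$ whenever some $(v,W)\in R$ has all its destinations in the set. It can be computed by adding one node at a time.

**Lemma 4.1.** *If $s\in S(R)$, then $f$ can be changed, using only edges of $R$, into an integral flow of value $\operatorname{val}(f)+1$.*

*Proof.* For each node of $S(R)$, record the edge that caused it to be added. The destinations of that edge were added earlier, so the recorded edges form an acyclic F-graph. Reversals of plain edges satisfy the condition on labels, so this graph is an ADF-graph. Its compath from $s$ is therefore a tree, and it does not contain both an edge and its reversal.

Increase $f$ by one on the forward edges of this compath, and decrease $f$ by one on the edges whose reversals it uses. The capacities are respected. The net outflow rises by one at $s$ and is unchanged elsewhere. ∎

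Let $\beta(S)$ be the set of plain edges with origin in $S$ and destination outside $S$.

**Lemma 4.2.** *Every flow $f$ and node set $S$ satisfy $f(\delta(S))-f(\beta(S))\le N\operatorname{val}(f)$.*

*Proof.* By decomposition, it suffices to consider a single compath. Fix a label $n$. Nodes in different branches of the compath have disjoint labels, so the nodes labeled $n$ lie consecutively on one path. Let $e_1,\dots,e_j$ be their outgoing edges, in order. All but the last are plain.

If $e_i,e_{i'}\in\delta(S)$ with $i<i'$, then the destination of $e_i$ is in $S$ and the origin of $e_{i'}$ is not. Some edge between them is therefore in $\beta(S)$. Thus the edges with origin labeled $n$ contribute at most one to the left-hand side. Summing over the $N$ labels gives the result. ∎

**Theorem 4.3.** *In an $\mathscr N$-network, one can find in polynomial time an integral flow $f$ and a cut of capacity at most $N\operatorname{val}(f)$. In particular, $\tau\le N\nu\le(2K-1)\nu$.*

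*Proof.* Compute a maximum fractional flow, decompose it into at most $|E|$ compaths, and round the multipliers down. This gives an integral flow of value at least $\nu^*-|E|$. Apply Lemma 4.1, with $R$ the set of all residual edges, until $s\notin S:=S(R)$. At most $|E|$ augmentations occur.

By the definition of $S$, every edge of $\delta(S)$ is now saturated and every edge of $\beta(S)$ has zero flow. Lemma 4.2 gives $a(\delta(S))\le N\operatorname{val}(f)$. ∎

By Proposition 3.1, the factor cannot be lowered below $K$ when $K$ is a prime power. For two-stage trees with $K\ge2$ we have $N=K+1$. A recent preprint [16] constructs intersecting $(K+1)$-partite hypergraphs with cover number $K+1$ for all large primes $K$. With that result, subsection 3.2 shows that the two-stage factor is attained.

### 4.1. Arbitrary edge profits.

The next theorem allows profits of either sign. The value of the flow is not prescribed.

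**Theorem 4.4.** *Given an $\mathscr N$-network and $p\in\mathbb Q^E$, one can find in polynomial time an integral flow $f$ with*

$$p\cdot f\ge\frac1N\max_{g\in\mathscr P}p\cdot g.$$

*Consequently, $\mathscr P\subseteq N\cdot\operatorname{conv}(\mathscr P\cap\mathbb Z^E)$.*

*Proof.* Scale $p$ to be integral. For node potentials $\pi$ and an edge $e=(v,W)$, define the reduced profit

$$\bar p_e=p_e+\sum_{w\in W}\pi_w-\pi_v.$$

By conservation, every flow $g$ satisfies

$$p\cdot g=\bar p\cdot g+\pi_s\operatorname{val}(g).\tag{4.1}$$

Let $\Gamma=\sum_e a_e\max(\bar p_e,0)$. We maintain an integral flow $f$ and integral potentials such that

1. $\bar p_e\le0$ whenever $f_e<a_e$;
2. $\bar p_e\ge0$ whenever $e$ is plain and $f_e>0$;
3. $\Gamma\le N\,\bar p\cdot f$.

Initially $f=0$ and $\pi_v$ is the maximum profit of a compath from $v$, so that $\bar p\le0$ and all three conditions hold. If $\pi_s\le0$ at this point, then the zero flow is optimal. Otherwise we repeat the following step until $\pi_s=0$.

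Let $R$ consist of the residual edges arising from edges with $\bar p_e=0$, and let $S=S(R)$. If $s\in S$, augment by Lemma 4.1. Only edges of zero reduced profit change, so the three conditions persist.

Suppose that $s\notin S$. Conditions 1 and 2 and the definition of $S$ give two facts:

- If $e\in\delta(S)$ and $\bar p_e\ge0$, then $f_e=a_e$.
- If $e\in\beta(S)$ and $f_e>0$, then $\bar p_e>0$, and hence $f_e=a_e$.

Let $\varepsilon>0$ be the minimum of $\pi_s$, the numbers $-\bar p_e$ for $e\in\delta(S)$ with $\bar p_e<0$, and the numbers $\bar p_e$ for $e\in\beta(S)$ with $f_e>0$. Subtract $\varepsilon$ from $\pi_v$ for every $v\notin S$.

The reduced profit rises by $\varepsilon$ on $\delta(S)$ and rises nowhere else. Among plain edges it falls only on $\beta(S)$, where it falls by $\varepsilon$. Conditions 1 and 2 are thus preserved. By the two facts and Lemma 4.2, the change in $\Gamma$ is at most

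$$\varepsilon\big(f(\delta(S))-f(\beta(S))\big)\le N\varepsilon\operatorname{val}(f).$$

By (4.1), $\bar p\cdot f$ rises by exactly $\varepsilon\operatorname{val}(f)$. Condition 3 is therefore preserved as well. When $\pi_s=0$, every flow $g$ satisfies

$$p\cdot g=\bar p\cdot g\le\Gamma\le N\,\bar p\cdot f=N\,p\cdot f.$$

It remains to bound the number of steps. A change of potentials does not affect edges whose nodes all lie in $S$, so $S$ can only grow between augmentations. If $\varepsilon$ is attained on an edge of $\beta(S)$, then $S$ grows. If it is attained on an edge of $\delta(S)$, then that edge has nonnegative reduced profit until its origin joins $S$. Hence at most $|V|+|E|+1$ changes of potentials occur in succession. The number of augmentations is at most $a(E^+(s))$. Each potential falls by at most the initial value of $\pi_s$, so all numbers have polynomial size.

To handle large capacities, decompose an optimal fractional flow into at most $|E|$ compaths. By optimality, each of them has nonnegative profit. Rounding the multipliers down gives an integral flow $f^0$ with $p\cdot f^0\ge0$ and a remainder $g^0$ of value at most $|E|$. Run the algorithm with capacities $\lceil g^0_e\rceil\le a_e-f^0_e$, which permits at most $2|E|$ augmentations, and add $f^0$ to its output.

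The containment of polytopes follows by separation. ∎

### 4.2. Strength of the semi-uncapacitated formulation.

In [6], each node $v$ has a nonnegative integer supply $q_v$, all of which must be routed. Some edges have integer capacities and the others are uncapacitated. The resulting polytope is denoted by $\mathscr P_1$.

The problem is *semi-uncapacitated* if there is a set $X$ of uncapacitated edges containing exactly one outgoing edge of each node. Let $f^X\in\mathscr P_1$ be the solution supported on $X$. Omitting the coordinates in $X$ gives the projection $\mathscr P_3$ studied in [6], in which $f^X$ becomes the origin.

**Corollary 4.5.** *For a semi-uncapacitated problem on an $\mathscr N$-network,*

$$f^X+\tfrac1N(\mathscr P_1-f^X)\subseteq\operatorname{conv}(\mathscr P_1\cap\mathbb Z^E).$$

*In particular, $\mathscr P_3$ is contained in its integer hull dilated by $N\le2K-1$.*

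*Proof.* Add a source $s$ with label $\Omega$ and, for each node $v$, an edge $e_v=(s,\{v\})$ of capacity $q_v$. Give each uncapacitated edge the capacity $\sum_vq_v$. This excludes no solution, since a compath uses each edge at most once.

Let $\chi^v$ be the incidence vector of the compath from $v$ within $X$. The affine map

$$g\mapsto g|_E+\sum_v(q_v-g_{e_v})\chi^v$$

sends the flow polytope of the enlarged network onto $\mathscr P_1$. It sends $0$ to $f^X$ and integral points to integral points. The claim now follows from Theorem 4.4. ∎

Thus, for any costs, some integral solution achieves at least a $1/(2K-1)$ share of the saving that the relaxation achieves over $f^X$.

## 5. Fractional flows and threshold cuts.

We now round the dual linear program by random thresholds. The next lemma identifies what the thresholds must satisfy.

**Lemma 5.1.** *Consider an ADF-graph and random variables $\theta_v\ge0$, each with density at most $\rho$. Suppose that $\theta_s\le1$ and that $\sum_{w\in W}\theta_w\le\theta_v$ for every edge $(v,W)$. Then $\tau\le\rho\nu^*$.*

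*Proof.* By decomposition and linear programming duality, there are lengths $\ell_e\ge0$ with $\sum_ea_e\ell_e=\nu^*$ under which every compath from $s$ has length at least one. Let $d_v$ be the minimum length of a compath from $v$, and let $S=\{v:d_v<\theta_v\}$. Since $d_s\ge1$, we have $s\notin S$.

If $e=(v,W)\in\delta(S)$, then

$$d_v-\ell_e\le\sum_{w\in W}d_w\le\sum_{w\in W}\theta_w\le\theta_v\le d_v.$$

This event has probability at most $\rho\ell_e$. The expected capacity of $\delta(S)$ is therefore at most $\rho\nu^*$. ∎

For a two-stage tree, it is enough to have $K+1$ uniform variables with constant sum. Such variables are classical [9], and this is the idea behind Lovász's bound [2, 13]. For a general tree, the partial sum over every subtree must also have small density. We arrange this using Archimedes' theorem: if $\xi$ is uniform on the unit sphere in $\mathbb R^3$ and $u$ is a unit vector, then $\langle u,\xi\rangle$ is uniform on $[-1,1]$.

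**Theorem 5.2.** *Every $\mathscr N$-network with $K$ scenarios satisfies $\tau\le\frac{K+1}{2}\nu^*$. For every $\mathscr N$, the factor is best possible.*

*Proof.* We assign a unit vector $u_n\in\mathbb R^3$ to each $n\in\mathscr N$, beginning with an arbitrary $u_\Omega$. If $n$ is not a singleton, then its maximal proper subsets in $\mathscr N$ partition it into $c\ge2$ children. Take a regular $(c+1)$-gon with $-u_n$ as one directed side, and assign the other $c$ sides to the children. The vectors of the children then sum to $u_n$.

With $\xi$ uniform on the sphere, define

$$\theta(n)=\frac{|n|+\langle u_n,\xi\rangle}{K+1}.$$

Then $0\le\theta(n)\le1$ and $\theta(n)=\sum_{\omega\in n}\theta(\{\omega\})$. Moreover, $\theta(n)$ is uniform on an interval of length $2/(K+1)$. The destinations of an edge have disjoint labels contained in the label of its origin, so Lemma 5.1 applies with $\theta_v=\theta(n(v))$ and $\rho=(K+1)/2$. Proposition 3.1 shows that the factor is best possible. ∎

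In a general ADF-graph, let $h(v)$ be the maximum number of delivery edges in a compath from $v$, and let $L=h(s)$. We call $h(v)$ the *level* of $v$. We have

$$1\le h(v)\le L,\qquad \sum_{w\in W}h(w)\le h(v)\quad\forall(v,W)\in E.\tag{5.1}$$

An $\mathscr N$-network has $L\le K$. Without the scenario structure, the best factor nearly doubles.

**Theorem 5.3.** *Every ADF-graph satisfies $\tau\le L\nu^*$. For every $L$, the factor is best possible.*

*Proof.* Apply Lemma 5.1 with $\theta_v=h(v)\theta/L$, where $\theta$ is uniform on $[0,1]$.

For tightness, take $M\ge L$ nodes, each with a delivery edge of capacity one. Add an edge $(s,W)$ of capacity $M$ for every set $W$ of $L$ of these nodes. Then $\nu^*=M/L$ and $\tau=M-L+1$, and we let $M$ grow. ∎

## 6. Integral flows in general ADF-graphs.

The proof of Lemma 4.1 uses the labels to keep the branches of an augmenting compath apart. In a general ADF-graph, two branches may meet after traversing reversed edges. We instead show that any integral flow can be *protected*: there is a small edge set such that any compath avoiding it can be added to the flow after rerouting. For a maximum flow, such a set must be a cut.

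### 6.1. Protecting paths in a digraph.

Let $D$ be a digraph with a sink $t$ that has no outgoing arcs, and call the arcs into $t$ *exits*. Let $b$ be a nonnegative integer vector on the other nodes, with sum $|b|$. We say that $b$ *links* to a set $Y$ of exits if there are arc-disjoint paths to $t$, exactly $b_v$ of which start at each node $v$, whose last arcs form $Y$.

In the following lemma, the family $\mathscr Y$ will describe the sets of exits that the rest of the hypergraph can accommodate. The idea of pushing a small cut away from the source is familiar from important separators [15].

**Lemma 6.1.** *Let $\mathscr Y$ be a family of sets of exits that is closed under taking subsets, and let $m\ge1$ be an integer. Suppose that $b$ links to a member of $\mathscr Y$, and put $k=|b|$. Then there are a set $Y\in\mathscr Y$ with $|Y|\le(m+1)k$ and a set $C$ of at most $mk$ arcs with the following property. If $|r|\le m$, and $r$ links in $D-C$ to a set $Y'$ such that $Y\cup\{y\}\in\mathscr Y$ for each $y\in Y'$, then $b+r$ links in $D$ to a subset of $Y\cup Y'$.*

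*Proof.* Let the paths $P_1,\dots,P_k$ link $b$ to $Y_0\in\mathscr Y$. Form the residual digraph $R$ by deleting the exits in $Y_0$ and reversing all other arcs of these paths. For $Y\supseteq Y_0$, let $D(Y)$ and $R(Y)$ be obtained from $D$ and $R$ by deleting the exits outside $Y$.

For a node set $U$ not containing $t$, let $\sigma_Y(U)$ be the number of arcs of $R(Y)$ that leave $U$. Together, the paths $P_i$ leave $U$ exactly $b(U)$ more times than they enter it. Hence

$$\text{exactly } \sigma_Y(U)+b(U)\text{ arcs of }D(Y)\text{ leave }U.\tag{6.1}$$

*Construction.* We start with $Y=Y_0$ and enlarge $Y$ within $\mathscr Y$. Call an exit $y$ *available* if $Y\cup\{y\}\in\mathscr Y$ for the current $Y$. Members of $Y$ are available. An unavailable exit remains unavailable as $Y$ grows.

We process the paths in turn. Let $v_0,v_1,\dots$ be the nodes of $P_i$ other than $t$. Set $X=\{v_0\}$ and $U_i=\emptyset$, and let $\varphi$ be the zero flow from $X$ to $t$ in $R$, where all arcs have unit capacity. While $\varphi$ has value less than $m$, do the following.

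1. If $\varphi$ has an augmenting path from $X$ to $t$ that ends in an available exit, augment along it and add that exit to $Y$.
2. Otherwise $\varphi$ is a maximum flow in $R$ with the unavailable exits deleted. Reset $U_i\supseteq X$ to be the source side of a minimum cut in this digraph. Then add the next node of $P_i$ to $X$, or finish with $P_i$ if no node remains.

Each path adds at most $m$ exits, so the final set $Y$ has at most $(m+1)k$ members. We claim that the final sets satisfy the following.

- (a) Every available exit with tail in $U_i$ belongs to $Y$.
- (b) $\sigma_Y(U_i)\le m-1$.
- (c) If $\sigma_Y(U)<m$ and $U$ contains an initial segment $v_0,\dots,v_j$ of $P_i$, then $v_j\in U_i$.

When $U_i$ is last reset, all arcs of the minimum cut are used by $\varphi$, whose exits lie in $Y$. This gives (a) and (b) at that time. An exit added to $Y$ later was already available then, so it cannot be a new exit with tail in $U_i$. Thus (a) and (b) persist. Both are trivial if $U_i$ is never reset.

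For (c), suppose first that $\varphi$ reached value $m$ with $X=\{v_0,\dots,v_{j'}\}$. Then $U$ cannot contain $X$, so $j<j'$, and $U_i$ contains $v_0,\dots,v_{j'-1}$. If $\varphi$ never reached value $m$, then $U_i$ contains every node of $P_i$ other than $t$.

Let $Z=\bigcup_iU_i$, and let $C$ be the set of arcs of $D(Y)$ leaving $Z$. An arc that leaves $Z$ leaves some $U_i$. By (6.1) and (b),

$$|C|\le\sum_i\sigma_Y(U_i)+k\le mk.$$

*Verification.* Let $r$ and $Y'$ be as in the statement, and fix paths in $D-C$ that link $r$ to $Y'$. These paths avoid $Z$. Indeed, such a path could leave $Z$ only through an available exit outside $Y$, contrary to (a).

By the max-flow min-cut theorem, it suffices to show that at least $b(U)+r(U)$ arcs of $D(Y\cup Y')$ leave each node set $U$ not containing $t$. If $\sigma_Y(U)\ge m$, this follows from (6.1).

Suppose that $\sigma_Y(U)<m$. For each path $P_i$ starting in $U$, take its first arc leaving $U$. This gives $b(U)$ distinct arcs, all with tails in $Z$ by (c). The paths for $r$ give $r(U)$ distinct arcs leaving $U$, all with tails outside $Z$. Together these arcs suffice. ∎

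### 6.2. Protecting flows level by level.

Replace each edge $e$ of the ADF-graph by $a_e$ parallel edges of capacity one. We retain the function $h$, of which we use only (5.1).

A *supply* is a nonnegative integer vector $q$ on $V$, and its *weight* is $\|q\|=\sum_vh(v)q_v$. A *routing* of $q$ is an edge set in which each node $v$ has exactly $q_v$ more outgoing than incoming edges. A supply with a routing is *routable*. If $q_v>0$, a routing contains a compath from $v$, and removing this compath leaves a routing of the supply with $q_v$ decreased by one. Hence any supply below a routable supply is routable.

Fix a level $j$. By (5.1), an edge with origin at level $j$ either has a single destination, which is at level $j$, or has all its destinations at lower levels. Let $D_j$ be the digraph on the nodes of level $j$ and a sink $t$, in which edges of the first kind are ordinary arcs and edges of the second kind are exits. For a set $Y$ of exits, let $\partial Y$ be the supply that counts their destinations with multiplicity. Then $\|\partial Y\|\le j|Y|$.

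Suppose that $b$ is supported on level $j$ and $q'$ on lower levels. Splitting a routing according to the levels of the origins shows that

$$b+q'\text{ is routable}\iff b\text{ links in }D_j\text{ to some }Y\text{ such that }q'+\partial Y\text{ is routable}.\tag{6.2}$$

The same equivalence holds after any set of edges has been deleted.

**Lemma 6.2.** *Let $0\le j\le L$, and let $q$ be a routable supply supported on levels at most $j$. There is an edge set $C$ with*

$$|C|\le\left(\binom{L+j}{j}-1\right)\|q\|$$

*such that $q+r$ is routable whenever $r$ is supported on levels at most $j$, has weight at most $L$, and has a routing that avoids $C$.*

*Proof.* We use induction on $j$. For $j=0$, both supplies are zero.

For $j\ge1$, write $q=b+q'$, where $b$ is the part at level $j$. Put $m=\lfloor L/j\rfloor$, and let $\mathscr Y$ be the family of exit sets $Y$ in $D_j$ for which $q'+\partial Y$ is routable. This family is closed under taking subsets, and by (6.2) the vector $b$ links to one of its members. Lemma 6.1 gives a set $Y\in\mathscr Y$ and an edge set $C_1$ with $|C_1|\le m\|q\|$.

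Apply the induction hypothesis to $q'+\partial Y$ to obtain a set $C_2$, and let $C=C_1\cup C_2$. Since

$$\|q'+\partial Y\|\le\|q'\|+j(m+1)|b|\le(m+1)\|q\|$$

and $m+1\le(L+j)/j$, we have

$$|C|\le\left(m+(m+1)\left(\binom{L+j-1}{j-1}-1\right)\right)\|q\|\le\left(\binom{L+j}{j}-1\right)\|q\|.$$

Now let $r=r^0+r'$ be as in the statement, where $r^0$ is the part at level $j$. Then $|r^0|\le m$. By (6.2), $r^0$ links in $D_j-C_1$ to a set $Y'$ such that $r'+\partial Y'$ has a routing avoiding $C_2$. The supply $r'+\partial Y'$ has weight at most $\|r\|\le L$. By the choice of $C_2$,

$$q'+\partial Y+r'+\partial Y'\quad\text{is routable}.\tag{6.3}$$

In particular, $Y\cup\{y\}\in\mathscr Y$ for each $y\in Y'$. Lemma 6.1 shows that $b+r^0$ links to some $Y''\subseteq Y\cup Y'$. The supply $q'+r'+\partial Y''$ lies below the one in (6.3), so it is routable. By (6.2), $q+r$ is routable. ∎

**Theorem 6.3.** *Consider an ADF-graph with integer capacities in which every compath from $s$ has at most $L$ delivery edges. Then*

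$$\tau\le L\left(\binom{2L}{L}-1\right)\nu.$$

*Proof.* The bound increases with $L$, so we may assume that $L=h(s)$. Apply Lemma 6.2 with $j=L$ to the supply consisting of $\nu$ units at $s$, which has weight $L\nu$.

A compath from $s$ that avoided $C$ would be a routing of one unit at $s$, a supply of weight $L$. Then $\nu+1$ units would be routable, which is impossible. Hence $C$ meets every compath from $s$. In the original graph, the edges all of whose copies lie in $C$ form a cut of capacity at most $|C|$. ∎

Disjoint reachability cannot be dropped. Take the edges $(s,\{u,v\})$, $(u,\{w\})$, $(v,\{w\})$, and $(w,\emptyset)$, each of capacity one. There is a flow of value $1/2$, but there is no nonzero integral flow.

## 7. Conclusion.

We showed that flows and cuts in a stochastic network agree up to a factor that is linear in the number of scenarios, however long the horizon is. For fractional flows the exact factor is $(K+1)/2$ on every scenario tree. For integral flows the factor is at most $2K-1$, which also gives a global guarantee for the semi-uncapacitated formulation whose facets were studied in [6]. In general ADF-graphs, a bound on the number of delivery edges per compath suffices for the minimum cut to be linear in the maximum integral flow.

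Two quantitative questions remain open. We have not determined the exact integral factor for scenario trees. In particular, we do not know whether a tree with more than two stages can force $\tau>(K+1)\nu$. The factor in Theorem 6.3 is exponential in $L$, while our examples give only linear lower bounds. A linear upper bound would show that disjoint reachability alone is as effective as a scenario tree, up to a constant factor.
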